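\documentclass[10pt]{article}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\seg}[2]{\langle #1,#2\rangle}
\newcommand{\GDSd}{\mathrm{GDS}_\mathrm{d}}
\newcommand{\GDSc}{\mathrm{GDS}_\mathrm{c}}
\newcommand{\GDSv}{\mathrm{GDS}_\nu}
\newcommand{\LEPSc}{\mathrm{LEPS}_\mathrm{c}}

\title{On crossing points and the scoring functions that reward them}
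\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Taggart and Loveday proved that a crossing point of the predictive and climatological distribution functions is an optimal forecast under every generalized diagonal score, a class that contains the SEEPS and Gerrity scores. Their theorem gives a sufficient condition, for scalar outcomes.

This paper extends the theorem to vectors, fields, directions and unordered categories, and proves its converse. Under continuity and support conditions, crossing points are optimal if and only if the score is equitable and its excess over the score of a perfect forecast satisfies the triangle inequality, with equality along segments. For vectors, these scores correspond to the distances of Hilbert's fourth problem. Asking instead for optimality whenever all linear projections cross singles out a multivariate generalized diagonal score.

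For scalar outcomes the converse needs no continuity and is quantitative. If issuing the crossing point never costs more than $\rho$ in expectation, then the score is within $9\rho$, in climatological mean, of a generalized diagonal score (allowing arbitrary thresholds and tie conventions). The constant depends neither on the climatology nor on the number of categories.
\end{abstract}

\section{Introduction}\label{s:intro}

A scoring function tells a forecaster what to forecast: given a predictive distribution, the best response is the value with the smallest expected score. Two questions therefore accompany any forecasting directive. Is there a score under which following the directive is optimal? And which scores have this property? For means and quantiles both are settled \citep{savage1971,gneiting2011}, and, subject to mild conditions, the scores in question are mixtures of elementary threshold scores \citep{ehm2016}.

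Many scores used in meteorology were designed around a different requirement. A score is \textit{equitable} if all forecasts have the same expected score under climatology \citep{gandin1992}. Examples are the \citet{gerrity1992} score, the revised LEPS score \citep{potts1996}, SEEPS \citep{rodwell2010} and the diagonal score \citep{ben2018}. The associated directive was identified much later. \citet{ben2021} introduced the \textit{crossing-point} forecast, at which the predictive distribution function passes from below the climatological one to above it, and gave one score that is consistent for it. \citet[Theorem~3]{taggart2026} then showed that crossing points are optimal for every \textit{generalized diagonal score} (GDS), a class that includes all four examples. They also showed that crossing points can fail to be optimal for the equitable categorical LEPS score.

Their theorem is, to our knowledge, the strongest on the subject. It places the scores that reward crossing points somewhere between the GDS class and the class of all equitable scores, without saying where. It gives no information on the cost of issuing the crossing point under other scores, and it is confined to outcomes on a line. This paper addresses all three matters. Table~\ref{tab:summary} lists the classes of scores that emerge.

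\begin{table}[t!]
\renewcommand{\arraystretch}{1.3}\centering\small
\begin{tabular}{|l|l|l|}
\hline
forecast type & crossing points are optimal exactly for & result\\
\hline
ordinal categories & categorical GDS & Corollary~\ref{cor:scalar}\\
single-valued in $\RRR$ & centred $|\psi(x)-\psi(y)|$, $\psi$ nondecreasing & Corollary~\ref{cor:scalar}\\
gridded fields & sums of such scores over grid points & Corollary~\ref{cor:fields}\\
vectors, directions, nominal categories & centred projective distances & Theorem~\ref{thm:main}\\
vectors, crossing in every projection & multivariate GDS & Theorem~\ref{thm:vector}\\
\hline
\end{tabular}
\caption{Characterizations proved in this paper, each up to the addition of a function of the observation and under the hypotheses of the result cited.}
\label{tab:summary}
\end{table}

The contributions (Sections~\ref{s:general}--\ref{s:vector}) are the following.
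\begin{itemize}
\item We define crossing points on general outcome spaces and give a necessary and sufficient condition for their optimality (Theorem~\ref{thm:main}). The theorem of \citet{taggart2026} follows from the sufficiency half on the line.
\item For scalar outcomes we give an exact formula, valid for every score, for the largest expected cost of issuing the crossing point (Proposition~\ref{prop:regret}). This cost controls the distance from the score to one that rewards crossing points exactly, with a universal constant (Theorem~\ref{thm:stability}). In particular, the categorical GDS matrices are the only matrices that reward crossing points.
\item We introduce a GDS for vectors, and prove that its instances are the only continuous scores that reward points at which all linear projections cross (Theorem~\ref{thm:vector}). The same theorem shows that the set of these points is elicitable whenever it is nonempty.
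\end{itemize}

Some of the ideas come from other fields. The sufficiency argument in Theorem~\ref{thm:main} is the easy half of Kantorovich--Rubinstein duality \citep{villani2009}. Distances that are additive along straight lines are the subject of Hilbert's fourth problem, and their construction from measures on hyperplanes is due to Busemann; see \citet{papadopoulos2014}. Theorem~\ref{thm:stability} is a stability theorem in the tradition of \citet{hyers1941}. Section~\ref{s:discussion} discusses consequences and limitations, and all proofs are collected in the appendix.

\section{Mathematical setting and notation}\label{s:setting}

Forecasts $x$ and observations $y$ belong to one of the outcome spaces $\cO$ of Table~\ref{tab:spaces}. Each pair of points $x,u$ determines a \textit{segment} $\seg{x}{u}$, which contains $x$, $u$ and the outcomes regarded as lying between them. We write $[N]=\{1,\ldots,N\}$.

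\begin{table}[t!]
\renewcommand{\arraystretch}{1.3}\centering\small
\begin{tabular}{|c|l|l|l|}
\hline
& outcome space $\cO$ & segment $\seg{x}{u}$ & example\\
\hline
(O1) & an interval of $\RRR$, or $[N]$ & points of $\cO$ between $x$ and $u$ & precipitation\\
(O2) & a convex Borel set in $\RRR^n$ & straight line segment & wind vector\\
(O3) & a finite product of spaces (O1) & product of the segments & gridded field\\
(O4) & the circle & union of the shortest arcs & wind direction\\
(O5) & a finite unordered set & $\{x,u\}$ & weather type\\
\hline
\end{tabular}
\caption{Outcome spaces and their segments.}
\label{tab:spaces}
\end{table}

The climatological distribution $G$ and the predictive distribution $F$ are Borel probability measures on $\cO$. On the line they are identified with their right-continuous distribution functions. The random variable $U$ always has distribution $G$. On $[N]$, the climatological probabilities are $p_k$, with cumulative sums $P_k$ and $P_0=0$.

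A \textit{scoring function} is a Borel function $S:\cO\times\cO\to\RRR$, with smaller values preferred. Forecasts are compared through the differences
\[
D_{x,x'}(y)=S(x,y)-S(x',y),
\]
which are assumed to be $G$-integrable. A forecast $x$ is \textit{optimal} for $F$ if $\EEE_F D_{x,x'}(Y)\leq0$ for all $x'$. The score is \textit{equitable} if $\EEE D_{x,x'}(U)=0$ for all $x$ and $x'$; this is the usual definition whenever the expected scores are finite. We write $S\simeq S'$ if $S-S'$ is a function of $y$ alone. The following observation is used repeatedly: if two equitable scores differ by a function of $x$ plus a function of $y$, then the first function is constant, so the scores are related by $\simeq$.

\section{Optimality of crossing points on general outcome spaces}\label{s:general}

On the line, \citet{taggart2026} call $\chi$ a crossing point for $F$ if
\begin{equation}\label{eq:cdf}
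F(z)\leq G(z)\ \text{ for } z<\chi \qquad\text{and}\qquad F(z)\geq G(z)\ \text{ for } z\geq\chi.
\end{equation}
Our starting point is that this condition can be stated without distribution functions.

\begin{defn}\label{def:crossing}
A point $\chi$ of $\cO$ is a \textit{crossing point} for $F$ with respect to $G$ if there are random variables $U\sim G$ and $Y\sim F$, on a common probability space, such that $Y\in\seg{\chi}{U}$ almost surely.
\end{defn}

\begin{prop}\label{prop:coupling}
On a space of type (O1), Definition~\ref{def:crossing} is equivalent to \eqref{eq:cdf}.
\end{prop}

Thus $\chi$ is a crossing point when the predictive distribution arises by drawing climatological probability towards $\chi$. For example, if $G=\mathcal{N}(m_0,\Sigma)$ and $F=\mathcal{N}(m,s^2\Sigma)$ on $\RRR^n$ with $0<s<1$, then $\chi=(m-sm_0)/(1-s)$ is a crossing point, since we may take $Y=\chi+s(U-\chi)$. For unordered categories, $\chi$ is a crossing point when no other category is more likely under $F$ than under $G$.

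\begin{defn}
The \textit{crossing-point regret} of $S$ is
\begin{equation}\label{eq:rho}
\rho(S)=\sup\,\EEE_F D_{\chi,x}(Y)\in[0,\infty],
\end{equation}
where the supremum is over all $F$, all crossing points $\chi$ for $F$ and all $x$ for which $D_{\chi,x}$ is $F$-integrable. We call $S$ \textit{crossing-consistent} if $\rho(S)=0$.
\end{defn}

\begin{defn}
A Borel function $d:\cO\times\cO\to[0,\infty)$ is a \textit{projective distance} if $d(x,x)=0$ and
\[
d(x,u)\leq d(x,y)+d(y,u)\qquad\forall x,y,u\in\cO,
\]
with equality whenever $y\in\seg{x}{u}$. The associated \textit{centred score} is
\begin{equation}\label{eq:centred}
S_d(x,y)=d(x,y)-\EEE[d(x,U)-d(o,U)],
\end{equation}
where $o$ is any fixed point of $\cO$.
\end{defn}

We do not require $d$ to be symmetric, or positive off the diagonal. Examples are the distance given by any norm on (O2) and arc length on (O4). By the triangle inequality, the integrand in \eqref{eq:centred} is bounded, and so is each difference $D_{x,x'}$ of $S_d$. Centring of this kind underlies the revised LEPS score of \citet{potts1996}, where $d(x,y)=|G(x)-G(y)|$.

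\begin{thm}\label{thm:main}
Let $\cO$ be any space of Table~\ref{tab:spaces}.
\begin{enumerate}
\item[(i)] For every $G$ and every projective distance $d$, the score $S_d$ is equitable and every crossing point is an optimal forecast. More generally, let $U\sim G$ and $Y\sim F$ have any joint distribution with $\EEE[d(U,Y)+d(Y,U)]<\infty$. Then the optimal forecasts are exactly the minimizers of the mean detour
\[
x\mapsto\EEE[d(x,Y)+d(Y,U)-d(x,U)].
\]
\item[(ii)] Suppose that $G$ gives positive probability to every nonempty open subset of $\cO$, and that $S$ is a scoring function whose differences $D_{x,x'}$ are continuous. The following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is crossing-consistent.
\item[(b)] $S$ is equitable and $S(x,y)-S(y,y)$ is a projective distance.
\item[(c)] $S\simeq S_d$ for some projective distance $d$.
\end{enumerate}
\end{enumerate}
\end{thm}

On a finite space the continuity hypothesis is empty, and (b) is a finite list of linear conditions on the scoring matrix. On $\RRR^n$ the theorem identifies the crossing-consistent scores with the solutions of Hilbert's fourth problem, including the asymmetric and degenerate ones.

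To see how the theorem contains that of \citet{taggart2026}, let $\cO$ be of type (O1). For a nondecreasing function $\psi:\cO\to\RRR$, let $T_\psi$ denote the centred score of the projective distance $\tfrac12|\psi(x)-\psi(y)|$. The elementary score of \citet{ehm2016} can be written as
\begin{equation}\label{eq:elementary}
S_{\alpha,\theta}(x,y)=\alpha(1-a)b+(1-\alpha)a(1-b)=\tfrac12|a-b|+(\tfrac12-\alpha)(a-b),
\end{equation}
where $a=\one\{x>\theta\}$ and $b=\one\{y>\theta\}$. The GDS for single-valued forecasts is
\[
\GDSd(x,y;G,\mu)=\int_{\mathcal{R}(G)}S_{\alpha,G^{-1}(\alpha)}(x,y)\,\dd\mu(\alpha),
\]
where $\mathcal{R}(G)=G(\RRR)\cap(0,1)$, $G^{-1}$ is the quantile function and $\mu$ is a Borel measure. Its categorical version $\GDSc$ has $\mu=\sum_{k<N}w_k\delta_{P_k}$ with $w_k\geq0$. Since $S_{G(\theta),\theta}$ is equitable, \eqref{eq:elementary} shows that a real-valued GDS satisfies
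\begin{equation}\label{eq:GDS psi}
\GDSd\simeq T_\psi,\qquad\text{where}\quad \psi(x)-\psi(x')=\mu\{\alpha\in\mathcal{R}(G):x'\leq G^{-1}(\alpha)<x\}\quad\text{for }x'<x.
\end{equation}
\citet{taggart2026} also treat points $\chi$ that satisfy \eqref{eq:cdf} only on a closed subinterval, and prove optimality within it. Let $\pi$ send each outcome to the nearest point of that subinterval. For $x,x'$ in the subinterval, the differences of $T_\psi$ satisfy $D_{x,x'}=D_{x,x'}\circ\pi$, and $\chi$ is a crossing point for the law of $\pi(Y)$ with respect to that of $\pi(U)$. So this local statement follows from Theorem~\ref{thm:main}(i) for each elementary score, and hence for the GDS by integration.

For fields, the characterization becomes explicit.

\begin{cor}\label{cor:fields}
Let $\cO=\cO_1\times\cdots\times\cO_n$ be of type (O3). Under the hypotheses of Theorem~\ref{thm:main}(ii), $S$ is crossing-consistent if and only if $S(x,y)\simeq\sum_iT_{\psi_i}(x_i,y_i)$ for nondecreasing functions $\psi_i$, where the $i$th term is centred using the $i$th marginal of $G$.
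\end{cor}

\section{Scores for single-valued and categorical forecasts}\label{s:scalar}

In this section $\cO$ is of type (O1). Scores of practical interest, such as SEEPS applied to precipitation amounts, are discontinuous, so we drop the continuity hypothesis. We also allow $\rho(S)>0$. The supremum over distributions in \eqref{eq:rho} can be evaluated exactly.

\begin{prop}\label{prop:regret}
For every $G$ and every scoring function $S$,
\[
\rho(S)=\sup_{x,x'\in\cO}\EEE M_{x,x'}(U),\qquad\text{where}\quad M_{x,x'}(u)=\sup_{y\in\seg{x}{u}}D_{x,x'}(y).
\]
The value of \eqref{eq:rho} is unchanged if $F$ is required to have finite support.
\end{prop}

Let $q(y)=\min\{G(y),1-G(y^-)\}$ denote the smaller climatological tail probability at $y$. The next theorem assumes that $q>0$ on $\cO$. This can always be arranged by discarding outcomes beyond the climatological range, which have total probability zero.

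\begin{thm}\label{thm:stability}
Suppose that $q>0$ on $\cO$, and let $S$ be any scoring function with $\rho(S)<\infty$. Then there are a nondecreasing function $\psi$ and a function $h$ such that
\begin{equation}\label{eq:decomposition}
S(x,y)=T_\psi(x,y)+h(y)+R(x,y),
\end{equation}
where, for all $x$ and $y$ in $\cO$,
\[
\EEE|R(x,U)|\leq9\rho(S)\qquad\text{and}\qquad|R(x,y)|\leq\frac{9\rho(S)}{q(y)}.
\]
Conversely, any decomposition of the form \eqref{eq:decomposition} gives $\rho(S)\leq2\sup|R|$.
\end{thm}

\begin{cor}\label{cor:scalar}
Suppose that $q>0$ on $\cO$.
\begin{enumerate}
\item[(i)] $S$ is crossing-consistent if and only if $S\simeq T_\psi$ for a nondecreasing $\psi$.
\item[(ii)] Let $\cO$ be $\RRR$ or $[0,\infty)$, with $G$ strictly increasing on $\cO$. Then $S\simeq\GDSd$ for some $\mu$ if and only if $S$ is crossing-consistent and its differences are left-continuous.
\item[(iii)] Let $\cO=[N]$ with all $p_k>0$, and let $\Delta(S)$ be the infimum of $\max_{i,j}|S(i,j)-\GDSc(i,j)-h(j)|$ over all nonnegative weights and all functions $h$. Then
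\[
\tfrac19\min(p_1,p_N)\,\Delta(S)\leq\rho(S)\leq2\Delta(S),
\]
and $S$ is crossing-consistent if and only if $S\simeq\GDSc$ for some weights. For each $N\geq3$ and each $G$, the constant $1/9$ cannot be replaced by a number greater than $4$.
\end{enumerate}
\end{cor}

Left-continuity in (ii) only fixes the treatment of values that fall exactly on a threshold. The last statement of (iii) shows that the factor $1/q(y)$ in Theorem~\ref{thm:stability} cannot be removed.

We illustrate with the positively oriented categorical LEPS score, defined by
\[
\LEPSc(i,j)=\EEE[3(1-|A-B|+A^2-A+B^2-B)-1],
\]
where $A$ and $B$ are independent and uniform on $[P_{i-1},P_i]$ and $[P_{j-1},P_j]$. \citet{taggart2026} proved that it is equitable, and found a three-category forecast whose crossing point is not optimal. The size of this failure can now be found exactly.

\begin{prop}\label{prop:leps}
If $N\geq3$ and all $p_k>0$, then $\rho(-\LEPSc)=\max_{1<i<N}\,p_i\max(P_{i-1},1-P_i)$.
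\end{prop}

So $\LEPSc$ fails to reward crossing points for every such climatology. With equiprobable categories the regret is $(N-2)/N^2$. For terciles, the value $1/9$ is attained at the predictive probabilities $(0,2/3,1/3)$.

\section{The generalized diagonal score for vector forecasts}\label{s:vector}

Now let $\cO=\RRR^n$ with straight segments. A second natural extension of \eqref{eq:cdf} asks that, for every unit vector $\omega$, the distribution functions of $\omega\cdot Y$ and $\omega\cdot U$ cross at $\omega\cdot\chi$. An open half-space is an increasing union of closed ones, so this is equivalent to the following.

\begin{defn}
A point $\chi$ is a \textit{directional crossing point} for $F$ with respect to $G$ if $F(H)\geq G(H)$ for every closed half-space $H$ that contains $\chi$.
\end{defn}

Every crossing point is a directional crossing point, because half-spaces are convex. Let $Z=\mathbb{S}^{n-1}\times\RRR$. For $z=(\omega,\theta)$ in $Z$, write $H_z=\{y:\omega\cdot y\leq\theta\}$ and $-z=(-\omega,-\theta)$. The set $N_y=\{z:\omega\cdot y=\theta\}$ represents the hyperplanes through $y$. Given a measure $\nu$ on $Z$ that is finite on compact sets, define the \textit{multivariate generalized diagonal score} by
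\[
\GDSv(x,y)=\int_ZS_{G(H_z),\theta}(\omega\cdot x,\omega\cdot y)\,\dd\nu(z).
\]
The integral is finite, since the integrand vanishes when $|\theta|>\max(|x|,|y|)$. If $\nu$ is a suitable multiple of the uniform measure, then Crofton's formula gives $\GDSv\simeq S_d$ with $d$ the Euclidean distance.

\begin{thm}\label{thm:vector}
Let $\cO=\RRR^n$, where $n\geq1$.
\begin{enumerate}
\item[(i)] For every $G$ and $\nu$, the score $\GDSv$ is equitable and every directional crossing point is optimal. If $\nu$ has full support and $F$ has a directional crossing point, then every optimal forecast is a directional crossing point.
\item[(ii)] Suppose that $G$ has a density that is bounded away from zero on each ball. Let $S$ be a scoring function with continuous differences, for which every directional crossing point is optimal. Then $S\simeq\GDSv$ for some $\nu$. Exactly one such $\nu$ is invariant under $z\mapsto-z$ and satisfies $\nu(N_y)=0$ for all $y$.
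\end{enumerate}
\end{thm}

Part (i) says that the set of directional crossing points is elicitable, in the sense of \citet{gneiting2011}, on the class of distributions for which it is nonempty. For $n=1$, \citet{taggart2026} indicated a version of this for strict crossings. Part (ii) is the counterpart for crossing points of the mixture representations of \citet{ehm2016}.

The classes in Theorems~\ref{thm:main} and~\ref{thm:vector} coincide only in dimension one.

\begin{prop}\label{prop:separation}
For any $G$, the following projective distances give crossing-consistent scores $S_d$ that do not satisfy $S_d\simeq\GDSv$ for any $\nu$:
\begin{enumerate}
\item[(i)] $d(x,y)=\max(0,y_1-x_1,y_2-x_2)$, when $n\geq2$;
\item[(ii)] $d(x,y)=\max_i|x_i-y_i|$, when $n\geq3$.
\end{enumerate}
\end{prop}

The geometry behind these examples is classical. Every continuous symmetric projective distance on the plane comes from a measure on lines \citep{ambartzumian1976,alexander1978}, which is why example (i) is asymmetric. In higher dimensions such a representation requires the hypermetric inequalities \citep{alexander1988,deza1997}, one of which fails in example (ii).

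\section{Discussion}\label{s:discussion}

\subsection{Equitability and the triangle inequality}

When $F=G$, every outcome is a crossing point. Equitability is therefore crossing-point optimality at a single distribution, and Theorem~\ref{thm:main} identifies what must be added to obtain it at all others. For ordinal categories, the penalty for an error of several categories must be the sum of the penalties for the single steps. SEEPS has this property. In the tercile LEPS matrix, scaled by $9$ and measured from the diagonal, the two upward steps cost $3$ and $9$ while the double step costs $15$.

\subsection{Limitations}

In two or more dimensions, many predictive distributions have no crossing point of either kind. Their optimal forecasts are still described by the detour formula of Theorem~\ref{thm:main}(i), but depend on $d$, just as they depend on $\mu$ when distribution functions cross several times. Beyond the scalar case, our converses assume continuity in the observation, and we have not proved an analogue of Theorem~\ref{thm:stability}.

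\subsection{Summary and recommendations}

\begin{enumerate}
\item If the crossing point is the intended directive for ordinal categories, the only freedom in designing a score is the choice of threshold weights.
\item For any other scoring matrix, Proposition~\ref{prop:regret} gives a directly computable measure of its conflict with that directive.
\item For fields, the crossing-point directive leads to scores that are sums over grid points. A score that assesses spatial structure must, in the setting of Corollary~\ref{cor:fields}, sometimes favour a different forecast.
\item For wind vectors and wind directions, centred Euclidean distance and centred arc length are simple equitable scores that reward crossing points.
\end{enumerate}

\appendix

\section{Proofs of results}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Suppose that $Y\in\seg{\chi}{U}$. If $z<\chi$ then $Y\leq z$ implies $U\leq z$, and if $z\geq\chi$ then $U\leq z$ implies $Y\leq z$. This gives \eqref{eq:cdf}.

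Conversely, assume \eqref{eq:cdf}, fix $\alpha$ in $(0,1)$ and put $u=G^{-1}(\alpha)$. For $z<\min(\chi,u)$ we have $F(z)\leq G(z)<\alpha$, and for $z=\max(\chi,u)$ we have $F(z)\geq G(z)\geq\alpha$. Hence $F^{-1}(\alpha)\in\seg{\chi}{u}$. Now draw $\alpha$ uniformly from $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Equitability is immediate from \eqref{eq:centred}. Put $J_x=d(x,Y)+d(Y,U)-d(x,U)\geq0$. Then $J_x-J_{x'}$ is bounded and
\[
\EEE_FD_{x,x'}(Y)=\EEE[J_x-J_{x'}].
\]
If $Y\in\seg{\chi}{U}$ then $J_\chi=0$, so $\chi$ is optimal. The second statement follows because $J_x\leq d(U,Y)+d(Y,U)$ is integrable.

(ii) Part (i) shows that (c) implies (a). If (b) holds and $d(x,y)=S(x,y)-S(y,y)$, then the expectation in \eqref{eq:centred} vanishes, so $S_d=d\simeq S$ and (c) holds.

Assume (a). Every point is a crossing point for $F=G$, so $S$ is equitable. We claim that
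\begin{equation}\label{eq:monotone}
D_{x,x'}(y)\leq D_{x,x'}(u)\qquad\text{whenever }y\in\seg{x}{u}.
\end{equation}
For each $\eta>0$ there are a nonempty open set $A$ within distance $\eta$ of $u$ and a continuous map $t:A\to\cO$, with values within distance $\eta$ of $y$, such that $t(v)\in\seg{x}{v}$ on $A$. Indeed, on a finite space take $A=\{u\}$ and $t(u)=y$. On an interval or convex set, write $y=x+\lambda(u-x)$ and take $t(v)=x+\lambda(v-x)$ near $u$. On a product, do this in each coordinate. On the circle, use the same formula in the angular coordinate measured from $x$; if $u$ is antipodal to $x$, let $A$ be a short open arc ending at $u$, inside a semicircle from $x$ to $u$ that contains $y$.

If \eqref{eq:monotone} fails then, for small $\eta$, the function $D_{x,x'}\circ t-D_{x,x'}$ is positive and bounded on $A$. Put $Y=t(U)$ if $U\in A$, and $Y=U$ otherwise. Then $x$ is a crossing point for the law of $Y$, while $\EEE D_{x,x'}(Y)>\EEE D_{x,x'}(U)=0$ because $G(A)>0$. This contradicts (a) and proves the claim.

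Let $d(x,y)=S(x,y)-S(y,y)$. Taking $y=x$ in \eqref{eq:monotone} gives
\[
-d(x',x)\leq D_{x,x'}(u)=d(x,u)-d(x',u),
\]
which is the triangle inequality. Integrating over $u$ with respect to $G$ shows that $d(x',x)\geq0$. Taking $x'=y$ in \eqref{eq:monotone} gives $d(x,y)\leq d(x,u)-d(y,u)$ for $y$ in $\seg{x}{u}$, so equality holds along segments. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fields}]
The function $\frac12\sum_i|\psi_i(x_i)-\psi_i(y_i)|$ is a projective distance, which gives sufficiency. For necessity, let $S\simeq S_d$, and put $s(x,y)=d(x,y)+d(y,x)$ and $a(x,y)=d(x,y)-d(y,x)$. Both functions are additive along segments. The coordinatewise median $z$ of $o$, $x$ and $y$ lies in the segment joining any two of these points, so
\[
a(o,y)-a(o,x)=a(z,y)-a(z,x)=a(x,y).
\]
Thus $d-s/2$ is a function of $x$ plus a function of $y$.

Let $x,y$ differ only in coordinate $i$, and let $x',y'$ be another such pair with $x'_i=x_i$ and $y'_i=y_i$. Then $y,x'\in\seg{x}{y'}$ and $x,y'\in\seg{y}{x'}$, so
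\[
s(x,y)+s(y,y')=s(x,x')+s(x',y'),\qquad s(x,y)+s(x,x')=s(y,y')+s(x',y').
\]
Adding gives $s(x,y)=s(x',y')$. This common value is a symmetric nonnegative function of $(x_i,y_i)$ that is additive along segments of $\cO_i$. It therefore equals $|\psi_i(x_i)-\psi_i(y_i)|$ for a nondecreasing $\psi_i$. Changing one coordinate at a time gives $s(x,y)=\sum_i|\psi_i(x_i)-\psi_i(y_i)|$ for all $x$ and $y$. The observation at the end of Section~\ref{s:setting} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Fix $x,x'$ and omit the subscripts. The function $M$ is at least $D(x)$ and is monotone on each side of $x$, so $\EEE M(U)$ is well defined. If $Y\in\seg{x}{U}$ then $D(Y)\leq M(U)$, which bounds $\rho(S)$ from above.

For each rational $r$ and each side of $x$, consider the points $y$ on that side with $D(y)>r$. If this set is nonempty, select its point nearest to $x$ or, failing that, a sequence in it whose distance from $x$ decreases to the infimum. List $x$ and all selected points as $c_1=x,c_2,\ldots$. Then $M(u)=\sup\{D(c_j):c_j\in\seg{x}{u}\}$ for every $u$. Let $t_k(u)$ be the first maximizer of $D$ among those of $c_1,\ldots,c_k$ that lie in $\seg{x}{u}$. The law of $t_k(U)$ has finite support and has $x$ as a crossing point. Moreover $D(x)\leq D(t_k(U))\uparrow M(U)$, so monotone convergence gives the reverse bound.
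\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
The final statement follows from $\rho(T_\psi)=0$. For the main statement, write $\rho=\rho(S)$ and $m=G^{-1}(1/2)$. Then $q(m)\geq1/2$, and each open side of $m$ has probability at most $1/2$. Put
\[
K(x,y)=S(x,y)-S(m,y)-S(x,m)+S(m,m),
\]
which vanishes if $x=m$ or $y=m$.

\textit{Step 1: basic estimates.} Define
\begin{equation}\label{eq:W}
W_{a,b}(u)=M_{b,a}(u)+M_{a,b}(u)=\sup_{\seg{b}{u}}\{K(b,\cdot)-K(a,\cdot)\}-\inf_{\seg{a}{u}}\{K(b,\cdot)-K(a,\cdot)\}.
\end{equation}
This is nonnegative because $u$ lies in both segments, and $\EEE W_{a,b}(U)\leq2\rho$ by Proposition~\ref{prop:regret}. If $v\leq u\leq\min(a,b)$ or $v\geq u\geq\max(a,b)$, then $W_{a,b}(v)\geq W_{a,b}(u)$. Hence
\begin{equation}\label{eq:markov}
W_{a,b}(u)\leq2\rho/q(u)\qquad\text{unless $u$ is strictly between $a$ and $b$.}
\end{equation}
If $y\in\seg{m}{x}$, then $y$ and $m$ belong to both $\seg{y}{m}$ and $\seg{x}{m}$. Therefore
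\begin{equation}\label{eq:diagonal}
|K(x,y)-K(y,y)|\leq W_{y,x}(m)\leq4\rho\qquad\text{whenever }y\in\seg{m}{x}.
\end{equation}

\textit{Step 2: construction of $\psi$.} Put
\[
\varphi(x)=-\inf_{y\in\seg{m}{x}}K(y,y),\qquad\psi(x)=\operatorname{sgn}(x-m)\,\varphi(x).
\]
Since $W_{m,x}(x)<\infty$ by \eqref{eq:markov}, the function $K(x,\cdot)$ is bounded below on $\seg{m}{x}$, and so $\varphi$ is finite by \eqref{eq:diagonal}. Also $\varphi(m)=0$ and $\varphi$ does not decrease as its argument moves away from $m$. Thus $\psi$ is nondecreasing. If $z$ denotes the median of $m$, $x$ and $u$, then
\begin{equation}\label{eq:median}
\tfrac12|\psi(x)-\psi(u)|=\tfrac12\varphi(x)+\tfrac12\varphi(u)-\varphi(z).
\end{equation}

\textit{Step 3: the error.} With the same $z$, put $e(x,u)=K(x,u)+\varphi(z)$ and $J=\inf_{\seg{m}{z}}K(x,\cdot)$. Note that $\seg{m}{z}=\seg{m}{x}\cap\seg{m}{u}$ and $z\in\seg{x}{u}$. Consequently both $K(x,u)$ and $J$ lie between $\inf_{\seg{m}{u}}K(x,\cdot)$ and $\sup_{\seg{x}{u}}K(x,\cdot)$, and \eqref{eq:W} gives $|K(x,u)-J|\leq W_{m,x}(u)$. By \eqref{eq:diagonal}, $|J+\varphi(z)|\leq4\rho$, and this quantity vanishes if $z=m$. Hence
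\[
|e(x,u)|\leq W_{m,x}(u)+4\rho\,\one\{z\neq m\}.
\]
If $z\neq m$ then $u$ lies on the same open side of $m$ as $x$. It follows that $\EEE|e(x,U)|\leq2\rho+2\rho=4\rho$.

By \eqref{eq:markov}, $|e(x,u)|\leq2\rho/q(u)+4\rho$ unless $u$ is strictly between $m$ and $x$. In that remaining case $e(x,u)=e(u,u)+K(x,u)-K(u,u)$. So \eqref{eq:diagonal} gives $|e(x,u)|\leq2\rho/q(u)+8\rho$ in all cases.

\textit{Step 4: centring.} By \eqref{eq:median} and the definition of $K$, there are functions $h$ and $b$, with $b(m)=0$, such that \eqref{eq:decomposition} holds with $R(x,y)=e(x,y)+b(x)$. Since $T_\psi$ is equitable and $e(m,\cdot)=0$,
\[
b(x)=\EEE D_{x,m}(U)-\EEE e(x,U).
\]
Taking $F=G$ in \eqref{eq:rho} bounds the first term by $\rho$ in absolute value. So $|b(x)|\leq5\rho$ and $\EEE|R(x,U)|\leq9\rho$. If $y\neq m$ then $q(y)\leq1/2$, so $|R(x,y)|\leq2\rho/q(y)+13\rho\leq9\rho/q(y)$. Finally, $e(x,m)=0$ gives $|R(x,m)|\leq5\rho$.
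\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Part (i) is the case $\rho(S)=0$ of Theorem~\ref{thm:stability}.

For (ii), let $x'<x$. The difference $D_{x,x'}$ of $T_\psi$ equals a constant minus $\psi\circ\pi$, where $\pi$ is the nearest-point map onto $[x',x]$. So all differences are left-continuous if and only if $\psi$ is. The function $\psi$ in \eqref{eq:GDS psi} is left-continuous. Conversely, a left-continuous $\psi$ defines a measure on $\cO$ that gives mass $\psi(x)-\psi(x')$ to $[x',x)$. Its image $\mu$ under $G$ satisfies \eqref{eq:GDS psi}, because $0<G(\theta)<1$ and $G^{-1}(G(\theta))=\theta$ on $\cO$.

For (iii), \eqref{eq:GDS psi} holds with $w_k=\psi(k+1)-\psi(k)$, and $q\geq\min(p_1,p_N)$. So the inequalities and the characterization follow from Theorem~\ref{thm:stability}. For the last statement, assume by symmetry that $p_1\leq p_N$, and let $S(i,j)=\one\{i=N,\,j=1\}$. By \eqref{eq:cdf}, $\rho(S)=p_1$. The combination $S(N,1)-S(N,2)-S(2,1)+S(2,2)$ equals $1$, whereas it vanishes for every $T_\psi+h$. Hence $\Delta(S)\geq1/4$.
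\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leps}]
Let $c_i=(P_{i-1}+P_i)/2$. Then $\EEE|A-B|=|c_i-c_j|+\one\{i=j\}p_i/3$. For $i<k$, the difference $D_{i,k}(j)$ of $-\LEPSc$ is therefore a constant plus
\[
3|c_i-c_j|-3|c_k-c_j|+p_i\one\{j=i\}-p_k\one\{j=k\}.
\]
For $i\leq j<k$, its increment from $j$ to $j+1$ is at least $2(p_j+p_{j+1})$, and for $j\geq k$ the increment is nonnegative. For $j<i$ we have $D_{i,k}(j)=D_{i,k}(i)-p_i$. Thus $M_{i,k}(j)-D_{i,k}(j)=p_i\one\{j<i\}$, and equitability gives $\EEE M_{i,k}(U)=p_iP_{i-1}$. By symmetry, $\EEE M_{i,k}(U)=p_i(1-P_i)$ for $i>k$. Apply Proposition~\ref{prop:regret}.
\end{proof}

Two lemmas are needed for Theorem~\ref{thm:vector}. A function or signed measure on $Z$ is called \textit{odd} if it changes sign under $z\mapsto-z$. The first lemma is a known fact about the range of the Radon transform \citep[cf.][]{solmon1987}; we include a proof for completeness.

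\begin{lem}\label{lem:radon}
For each odd $\Phi$ in $C_c^\infty(Z)$ there is a unique real $f_\Phi$ in $L^1(\RRR^n)\cap L^\infty(\RRR^n)$ such that $\int_{H_z}f_\Phi\,\dd y=\Phi(z)$ for all $z$. It has integral zero. Every $f$ in $C_c^\infty(\RRR^n)$ with integral zero is of this form.
\end{lem}

\begin{proof}
Put $\Psi(\omega,s)=\int e^{-is\theta}\partial_\theta\Phi(\omega,\theta)\,\dd\theta=is\int e^{-is\theta}\Phi(\omega,\theta)\,\dd\theta$. Oddness gives $\Psi(-\omega,-s)=\Psi(\omega,s)$, and $\Psi(\omega,0)=0$. So $g(s\omega)=\Psi(\omega,s)$ defines a continuous integrable function on $\RRR^n$, with $g(-\xi)=\overline{g(\xi)}$.

Choose a smooth $\zeta$, supported in $\{1/2\leq|\xi|\leq2\}$, with $\sum_{j\in\mathbb{Z}}\zeta(2^{-j}\xi)=1$ for $\xi\neq0$. The function $\zeta(\xi)g(2^j\xi)$ has $C^{n+1}$ norm $O(2^{-|j|})$. For $j\leq0$ this comes from the factor $s$ in $\Psi$, and for $j>0$ from the rapid decay of $\Psi$ and its derivatives. Its inverse Fourier transform is thus $O(2^{-|j|}(1+|y|)^{-n-1})$. Dilating a function does not change the $L^1$ norm of its inverse transform. Summing over $j$, we find that $g$ is the Fourier transform of a real integrable function $f_\Phi$, which is bounded because $g$ is integrable.

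The image of $f_\Phi\,\dd y$ under $y\mapsto\omega\cdot y$ has Fourier transform $\Psi(\omega,\cdot)$, so it has density $\partial_\theta\Phi(\omega,\cdot)$. This gives the required integrals. Uniqueness holds because the projections of an integrable function determine its Fourier transform. Finally, if $f\in C_c^\infty(\RRR^n)$ has integral zero, then $z\mapsto\int_{H_z}f\,\dd y$ is smooth, odd and compactly supported.
\end{proof}

For $x$ in $\RRR^n$, let $\cC_x$ be the set of signed measures $\tau=f\,\dd y+c\delta_x$, with $f\in L^1\cap L^\infty$ and $c\geq0$, such that $\tau(\RRR^n)=0$ and $\tau(H)\geq0$ for every closed half-space $H$ containing $x$. Let $\kappa\in(0,1/2)$ be the fraction of a ball of radius $2$ that lies beyond a hyperplane at distance $1$ from its centre. Let $\lambda_r$ be the uniform distribution on the ball of radius $2r$ about $x$, and put $\beta_r=(\delta_x-\lambda_r)/\kappa$. Then $\beta_r\in\cC_x$, and
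\begin{equation}\label{eq:beta}
\beta_r(H_z)\geq1\qquad\text{whenever }0\leq\theta-\omega\cdot x\leq r.
\end{equation}

\begin{lem}\label{lem:cone}
Under the hypotheses of Theorem~\ref{thm:vector}(ii), $S$ is equitable, each $D_{x,x'}$ is bounded, and $\int D_{x,x'}\,\dd\tau\leq0$ for all $\tau$ in $\cC_x$.
\end{lem}

\begin{proof}
The score is crossing-consistent, so the first two assertions follow from Theorem~\ref{thm:main}. If $\tau\in\cC_x$ has compact support then, for small $\eta>0$, $G+\eta\tau$ is a probability measure with directional crossing point $x$. Optimality and equitability give $\int D_{x,x'}\,\dd\tau\leq0$.

For general $\tau$, let $B$ be the closed ball of radius $r$ about $x$, let $t=|\tau|(B^c)$, and put
\[
\tau_r=\tau|_B+\tau(B^c)\delta_x+t\beta_r.
\]
This measure has compact support and total mass zero, and its atom at $x$ is nonnegative because $\kappa<1$. For a closed half-space $H$ containing $x$,
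\[
\tau_r(H)=-\tau_r(H^c)=-\tau(H^c\cap B)+t\beta_r(H).
\]
This is nonnegative if $H^c\cap B$ is empty. Otherwise $\beta_r(H)\geq1$ by \eqref{eq:beta}, while $-\tau(H^c\cap B)\geq-\tau(H^c)-t\geq-t$. So $\tau_r\in\cC_x$. As $r\to\infty$, $\tau_r\to\tau$ in total variation, and the inequality passes to the limit because $D_{x,x'}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
By \eqref{eq:elementary},
\begin{equation}\label{eq:GDSv difference}
\GDSv(x,y)-\GDSv(x',y)=\int_Z\big(\one_{H_z}(x')-\one_{H_z}(x)\big)\big(\one_{H_z}(y)-G(H_z)\big)\,\dd\nu(z).
\end{equation}
Write $V_{x,x'}=\{z:\omega\cdot x'<\theta<\omega\cdot x\}$, an open subset of $Z$.

(i) Taking the expectation of \eqref{eq:GDSv difference} under $F$ replaces $\one_{H_z}(y)$ by $F(H_z)$. With $F=G$ this gives equitability. If $x'=\chi$ is a directional crossing point, then $F(H_z)-G(H_z)$ is nonnegative when $\chi\in H_z$ and nonpositive otherwise. The integrand is then nonnegative, so $\chi$ is optimal.

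Suppose that $x$ is also optimal and that $\nu$ has full support. Then $F(H_z)=G(H_z)$ for $\nu$-almost all $z$ in $V_{\chi,x}$, and hence on a dense subset of $V_{\chi,x}$. By dominated convergence, equality holds at each $z$ in $V_{\chi,x}$ for which $\partial H_z$ is null for $F$ and $G$. For fixed $\omega$ this excludes countably many $\theta$, so right-continuity in $\theta$ gives equality whenever $\omega\cdot x\leq\theta<\omega\cdot\chi$. Every other closed half-space containing $x$ also contains $\chi$. Thus $x$ is a directional crossing point.

(ii) \textit{Step 1: each difference defines a measure on $Z$.} For odd $\Phi$ in $C_c^\infty(Z)$, put $L_{x,x'}(\Phi)=\int D_{x,x'}f_\Phi\,\dd y$. If $\Phi$ is supported in $\{|\theta-\omega\cdot x|\leq r\}$, then \eqref{eq:beta} shows that $\pm f_\Phi\,\dd y+\|\Phi\|_\infty\beta_r\in\cC_x$. Lemma~\ref{lem:cone} gives
\[
|L_{x,x'}(\Phi)|\leq\gamma(r)\|\Phi\|_\infty,\qquad\text{where}\quad\gamma(r)=\frac1\kappa\Big(\int D_{x,x'}\,\dd\lambda_r-D_{x,x'}(x)\Big).
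\]
The function $\gamma$ is bounded, and $\gamma(r)\to0$ as $r\to0$ by continuity of $D_{x,x'}$. Extend $L_{x,x'}$ to $C_c^\infty(Z)$ by applying it to odd parts. By the Riesz representation theorem, there is a unique odd finite signed measure $\sigma_{x,x'}$ with $L_{x,x'}(\Phi)=\int\Phi\,\dd\sigma_{x,x'}$. Its total variation on $\{|\theta-\omega\cdot x|<r\}$ is at most $\gamma(r)$, so $|\sigma_{x,x'}|(N_x)=0$.

By uniqueness, the measures $\sigma_{x,x'}$ satisfy every linear relation that the differences $D_{x,x'}$ satisfy. In particular $\sigma_{x,x'}=\sigma_{y,x'}-\sigma_{y,x}$, and therefore
\begin{equation}\label{eq:null}
|\sigma_{x,x'}|(N_y)=0\qquad\forall x,x',y\in\RRR^n.
\end{equation}

\textit{Step 2: signs.} Let $Z_x=\{z:\omega\cdot x<\theta\}$. Take a nonnegative $\Phi_0$ in $C_c^\infty(Z_x)$ and put $\Phi(z)=\Phi_0(z)-\Phi_0(-z)$. Then $f_\Phi\,\dd y\in\cC_x$, so $2\int\Phi_0\,\dd\sigma_{x,x'}=L_{x,x'}(\Phi)\leq0$. Thus $\sigma_{x,x'}$ is nonpositive on $Z_x$ and, being odd, nonnegative on $-Z_x$. Since $\sigma_{x,x'}=-\sigma_{x',x}$, it is also nonnegative on $Z_{x'}$ and nonpositive on $-Z_{x'}$. It follows that $\sigma_{x,x'}$ vanishes on the set of hyperplanes having $x$ and $x'$ strictly on the same side, and is nonnegative on $V_{x,x'}$.

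\textit{Step 3: gluing.} We have $\sigma_{x,x'}-\sigma_{w,w'}=\sigma_{x,w}-\sigma_{x',w'}$. By Step~2, both terms on the right vanish on $V_{x,x'}\cap V_{w,w'}$. The open sets $V_{x,x'}$ cover $Z$, and countably many of them suffice. Hence there is a nonnegative measure $\nu$, finite on compact sets, that agrees with $\sigma_{x,x'}$ on $V_{x,x'}$ for all $x$ and $x'$. By \eqref{eq:null}, $\nu(N_y)=0$ for all $y$. On $V_{x',x}=-V_{x,x'}$ we have $\sigma_{x,x'}=-\sigma_{x',x}=-\nu$. Since $\sigma_{x,x'}$ is odd, this shows that $\nu$ is invariant under $z\mapsto-z$. Together with Step~2 and \eqref{eq:null}, it also gives
\begin{equation}\label{eq:sigma}
\dd\sigma_{x,x'}(z)=\big(\one_{H_z}(x')-\one_{H_z}(x)\big)\,\dd\nu(z).
\end{equation}

\textit{Step 4: recovering the score.} If $f\in C_c^\infty(\RRR^n)$ has integral zero, then Lemma~\ref{lem:radon} and Fubini's theorem give
\[
\int D_{x,x'}f\,\dd y=\int f(y)\int_Z\one_{H_z}(y)\,\dd\sigma_{x,x'}(z)\,\dd y.
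\]
So $D_{x,x'}(y)-\int\one_{H_z}(y)\,\dd\sigma_{x,x'}(z)$ is constant almost everywhere. It is continuous in $y$ by \eqref{eq:null}, and hence constant. Equitability determines the constant:
\[
D_{x,x'}(y)=\int_Z\big(\one_{H_z}(y)-G(H_z)\big)\,\dd\sigma_{x,x'}(z).
\]
By \eqref{eq:sigma} and \eqref{eq:GDSv difference}, $S\simeq\GDSv$.

If $\nu'$ is another invariant representing measure, then the right side of \eqref{eq:sigma}, formed with $\nu'$, is an odd measure that represents $L_{x,x'}$ by \eqref{eq:GDSv difference}. It equals $\sigma_{x,x'}$, so $\nu'=\nu$ on each $V_{x,x'}$ and hence on $Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
Both functions are nonnegative, subadditive and positively homogeneous in $y-x$. They are therefore projective distances, and Theorem~\ref{thm:main}(i) applies. Suppose that $S_d\simeq\GDSv$.

(i) For an elementary score, the cyclic sum $S(a,b)+S(b,c)+S(c,a)$ equals $1$ if the half-space splits $\{a,b,c\}$ and $0$ otherwise. So the cyclic sums of $\GDSv$ are unchanged by reversing the cycle. Adding functions of $x$ alone or $y$ alone preserves this property, so $d$ has it too. But the cycle $0,\,e_1,\,e_1+e_2$, where $e_i$ are the coordinate vectors, has $d$-length $2$, and its reverse has $d$-length $1$.

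(ii) Evaluating $S(x,y)+S(y,x)-S(x,x)-S(y,y)$ for both scores gives
\[
2d(x,y)=\int_Z|\one_{H_z}(x)-\one_{H_z}(y)|\,\dd\nu(z).
\]
Take five points $v_i$ in the first three coordinates: $(1,1,0)$, $(1,-1,0)$ and $(-1,1,0)$ with signs $s_i=1$, and $(0,0,\pm1)$ with signs $s_i=-1$. For a set $H$, let $k$ be the sum of the signs of the points in $H$. Since $k$ is an integer,
\[
\sum_{i<j}s_is_j|\one_H(v_i)-\one_H(v_j)|=k(1-k)\leq0.
\]
Integrating gives $\sum_{i<j}s_is_j\,d(v_i,v_j)\leq0$. But the four pairs of equal sign are at distance $2$ and the six other pairs are at distance $1$, so this sum equals $2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alexander(1978)]{alexander1978}
Alexander, R. (1978). Planes for which the lines are the shortest paths between points. \textit{Illinois Journal of Mathematics}, 22, 177--190.

\bibitem[Alexander(1988)]{alexander1988}
Alexander, R. (1988). Zonoid theory and Hilbert's fourth problem. \textit{Geometriae Dedicata}, 28, 199--211.

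\bibitem[Ambartzumian(1976)]{ambartzumian1976}
Ambartzumian, R. V. (1976). A note on pseudo-metrics on the plane. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 37, 145--155.

\bibitem[Ben Bouall\`egue(2021)]{ben2021}
Ben Bouall\`egue, Z. (2021). On the verification of the crossing-point forecast. \textit{Tellus A}, 73.

\bibitem[Ben Bouall\`egue et~al.(2018)]{ben2018}
Ben Bouall\`egue, Z., Haiden, T., \& Richardson, D. S. (2018). The diagonal score: Definition, properties, and interpretations. \textit{Quarterly Journal of the Royal Meteorological Society}, 144, 1463--1473.

\bibitem[Deza \& Laurent(1997)]{deza1997}
Deza, M. M., \& Laurent, M. (1997). \textit{Geometry of Cuts and Metrics}. Springer.

\bibitem[Ehm et~al.(2016)]{ehm2016}
Ehm, W., Gneiting, T., Jordan, A., \& Kr\"uger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. \textit{Journal of the Royal Statistical Society B}, 78, 505--562.

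\bibitem[Gandin \& Murphy(1992)]{gandin1992}
Gandin, L. S., \& Murphy, A. H. (1992). Equitable skill scores for categorical forecasts. \textit{Monthly Weather Review}, 120, 361--370.

\bibitem[Gerrity(1992)]{gerrity1992}
Gerrity, J. P. (1992). A note on Gandin and Murphy's equitable skill score. \textit{Monthly Weather Review}, 120, 2709--2712.

\bibitem[Gneiting(2011)]{gneiting2011}
Gneiting, T. (2011). Making and evaluating point forecasts. \textit{Journal of the American Statistical Association}, 106, 746--762.

\bibitem[Hyers(1941)]{hyers1941}
Hyers, D. H. (1941). On the stability of the linear functional equation. \textit{Proceedings of the National Academy of Sciences}, 27, 222--224.

\bibitem[Papadopoulos(2014)]{papadopoulos2014}
Papadopoulos, A. (2014). Hilbert's fourth problem. In \textit{Handbook of Hilbert Geometry}. European Mathematical Society. arXiv:1312.3172.

\bibitem[Potts et~al.(1996)]{potts1996}
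Potts, J. M., Folland, C. K., Jolliffe, I. T., \& Sexton, D. (1996). Revised ``LEPS'' scores for assessing climate model simulations and long-range forecasts. \textit{Journal of Climate}, 9, 34--53.

\bibitem[Rodwell et~al.(2010)]{rodwell2010}
Rodwell, M. J., Richardson, D. S., Hewson, T. D., \& Haiden, T. (2010). A new equitable score suitable for verifying precipitation in numerical weather prediction. \textit{Quarterly Journal of the Royal Meteorological Society}, 136, 1344--1363.

\bibitem[Savage(1971)]{savage1971}
Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \textit{Journal of the American Statistical Association}, 66, 783--801.

\bibitem[Solmon(1987)]{solmon1987}
Solmon, D. C. (1987). Asymptotic formulas for the dual Radon transform and applications. \textit{Mathematische Zeitschrift}, 195, 321--343.

\bibitem[Taggart \& Loveday(2026)]{taggart2026}
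Taggart, R. J., \& Loveday, N. (2026). On equitable scoring functions and optimal forecasting behaviour. arXiv:2608.06710 (August 2026, revised December 2026).

\bibitem[Villani(2009)]{villani2009}
Villani, C. (2009). \textit{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
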